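# Clearing Single-Minded Combinatorial Auctions in Log-Squared Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Each round of an iterative combinatorial auction costs bidders time, and existing guarantees allow the number of rounds to grow polynomially with market size or precision. We introduce *DiscountScan*, a deterministic policy that posts common item prices to single-minded bidders. With $m$ items and values at most $C$, it brings the clearing gap below $\varepsilon$ in $O(\log^2(mC/\varepsilon))$ rounds whenever linear clearing prices exist. It needs no prior, works for any number of bidders, and certifies clearing from demand reports alone. We prove that this is nearly optimal, even for policies that know the valuation distribution. With at most $N$ items and bidders and integer values at most $N$, the worst-case optimal expected number of rounds to a gap below one lies between $\Omega((\log N/\log\log N)^2)$ and $O(\log^2N)$. Two further results mark the limits of fast clearing. A policy that observes only aggregate demand can need $\Omega(m^{1/3})$ rounds, and giving bidders a second desired bundle can force $\Omega(m^{1/4})$ rounds.

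## 1 Introduction

Sellers of spectrum licenses and other complementary goods often find prices by iteration: they quote a price for each item, collect demands, and quote again [Cramton et al. 2006]. Bidders must deliberate before every response, so the number of rounds is a central measure of an auction design.

For single-minded bidders, who each want one bundle, learning has made these auctions very short in experiments. Bayesian policies choose prices from a posterior over values [Brero and Lahaie 2018; Brero et al. 2019]. Paul Tosta et al. [2026] make expected rounds to clearing the explicit objective, show that greedy pricing can be far from optimal for it, and train a policy by reinforcement learning. On instances with twelve items and ten bidders that all compared methods clear, both approaches average fewer than ten rounds. Paul Tosta et al. leave open larger markets, multi-minded bidders, and a clearing test that does not use private values.

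Existing theory does not predict short auctions in large markets. Bisecting each bidder's value takes a number of rounds proportional to the number of bidders. Cutting-plane methods take a number proportional to the number of items, up to logarithms [Paes Leme and Wong 2017]. Subgradient guarantees are polynomial in the inverse tolerance [Abernethy et al. 2016]. The obstacle is that prices are shared. When bundles overlap, no single price vector need lie near the values of more than a few bidders.

We show that polylogarithmically many rounds nevertheless suffice. The auctioneer only needs to know, within a factor of two, by how much each bundle is overpriced. A short sequence of proportional discounts supplies this information for all bidders at once, and a linear program then halves the distance to the smallest possible gap. We also prove a nearly matching lower bound against all policies, including those that know the prior. Together these results determine the worst-case value of the expected-rounds objective up to doubly logarithmic factors.

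The guarantee depends on two features of the model. The auctioneer must see who demands each bundle, and each bidder must want only one bundle. Removing either feature makes the number of rounds polynomial (Table 1).

| Bidders | Feedback | Lower bound | Upper bound |
|---|---|---|---|
| Single-minded | Individual demand | $\Omega((\log m/\log\log m)^2)$ (Theorem 3) | $O(\log^2m)$ (Theorem 1) |
| Single-minded | Aggregate demand | $\Omega(m^{1/3})$ (Theorem 4) | $\tilde O(m)$ (cutting planes) |
| Two-minded | Individual demand | $\Omega(m^{1/4})$ (Theorem 5) | $\tilde O(m)$ (cutting planes) |

*Table 1: Rounds to a gap below one, with polynomially many bidders and polynomially bounded integer values.*

## 2 Preliminaries

We use the model of Paul Tosta et al. [2026]. There are $m$ items and $n$ bidders. Bidder $i$ wants a public nonempty bundle $S_i\subseteq[m]$ and has a private value $v_i\in[0,C]$, where $C$ is public. In each round the auctioneer posts one vector $p\in\mathbb R_+^m$, and bidder $i$ demands its bundle exactly when $p(S_i)\le v_i$. For any vector we write $p(S)=\sum_{j\in S}p_j$. We also write $|p|=p([m])$ and $a^+=\max\{a,0\}$.

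An allocation is a set $A$ of bidders with disjoint bundles, and $W^\star=\max_A v(A)$ is the efficient welfare. Define

$$
\begin{aligned}
G(p;A)&=|p|+\sum_i\bigl(v_i-p(S_i)\bigr)^+-v(A)\\
&=\sum_{i\in A}\bigl(p(S_i)-v_i\bigr)^++\sum_{i\notin A}\bigl(v_i-p(S_i)\bigr)^++p\Bigl([m]\setminus\bigcup_{i\in A}S_i\Bigr).
\end{aligned}\tag{1}
$$

This adds the utility that bidders forgo under $A$ to the price of the unsold items. The *clearing gap* is $G(p)=\min_AG(p;A)\ge0$. The minimum is attained by the efficient allocations, and $W^\star-v(A)=G(p;A)-G(p)$.

Let $G^\star=\min_pG(p)$. We call the market *clearable* if $G^\star=0$, which means that Walrasian item prices exist [Bikhchandani and Mamer 1997]. A posted vector *clears at tolerance $\varepsilon$* if $G(p)<\varepsilon$. With integer values, $G(p;A)<1$ already implies that $A$ is efficient.

Our upper bound uses only demand reports. In our lower bounds, a policy may also randomize, use unlimited computation, know the distribution $F$ of values, and learn after each round whether its prices cleared.

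## 3 DiscountScan Policy

Call $p\ge0$ a *cover* if $p(S_i)\ge v_i$ for every bidder. DiscountScan maintains a cover and repeatedly lowers its total price. Fix $0<\varepsilon\le C$ and put

$$K=\lceil\log_2(8mC/\varepsilon)\rceil.$$

**Scans.** To *scan* a cover $p$, post $(1-2^{-k})p$ for $k=1,\dots,K$. Let $\bar v_i$ be the smallest of $C$, $p(S_i)$, and the bundle prices that bidder $i$ rejects during this scan. Then $\bar v_i\ge v_i$.

**Price updates.** Start from $p=(C,\dots,C)$. In each of $K$ phases, scan $p$ and replace it by an optimal vertex of

$$
\min\bigl\{|q|:\ q\in[0,C]^m,\ \ q(S_i)\ge\bar v_i\text{ for all }i\bigr\}.\tag{2}
$$

Finally, scan the resulting vector $p$ once more, and post $p$.

**Theorem 1 (Log-squared clearing).** *In every single-minded market, DiscountScan uses $K^2+K+1$ rounds and computes its prices in polynomial time. Its final vector satisfies*

$$G(p)\le G^\star+\varepsilon/4.$$

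*By solving one winner-determination problem on the bounds $\bar v$, the auctioneer can either exhibit an allocation $A$ and certify $G(p;A)<\varepsilon$, or certify $G^\star>\varepsilon/8$. Both certificates use only the demand reports.*

A scan shows that about half of each bidder's slack $p(S_i)-v_i$ can safely be removed. Moving halfway from $p$ to a cheapest cover removes at most half of each slack. That midpoint is unknown, but it is nearly feasible in (2), so the linear program does nearly as well. Appendix A.1 gives the proof.

If bundles are private, one additional round at zero prices reveals them. DiscountScan can also be alternated with a learned policy. On a clearable market, the combination needs at most twice as many rounds as the faster of the two.

Exact clearing follows when some equilibrium leaves no bidder close to indifference.

**Corollary 2 (Exact clearing).** *Suppose some $q$ satisfies $G(q)=0$ and $|v_i-q(S_i)|\ge\varepsilon$ for all $i$. Then the auctioneer can post a vector with gap exactly zero in round $K^2+K+2$.*

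## 4 The Cost of Informative Queries

DiscountScan pays one logarithmic factor for the scales within a scan and another for the number of scans. One might hope that a prior, or information reused across scans, would remove one factor. In the worst case it cannot.

**Theorem 3 (A nearly matching lower bound).** *There is a constant $c>0$ such that, for every sufficiently large $N$, there are a bundle profile with at most $N$ items and $n\le N$ single-minded bidders, and a distribution $F$ over clearable value profiles in $\{0,\dots,N\}^n$, with the following property. Every policy, with probability at least $1/2$, fails to clear at tolerance $1$ during its first*

$$c\left(\frac{\log N}{\log\log N}\right)^2$$

*rounds.*

The construction has $J=\Theta(\log N/\log\log N)$ levels, each containing $J$ hidden chains of price inequalities. A policy can follow a chain by one link per round. It can also test a whole chain by discounting many items by the right amount. However, the bundles of different chains contain very different numbers of random items from a shared pool, so one price vector has the right scale for at most one chain.

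Testing the next level requires pricing one particular block of items near zero. The identity of that block depends on the ends of all $J$ chains. Each level therefore costs about $J$ rounds, and the levels must be handled in order. Appendices A.2–A.4 give the construction and proof.

## 5 Aggregate Demand and Two-Minded Bidders

**Aggregate demand.** Subgradient and cutting-plane auctions use only the number of bidders demanding each item. Paul Tosta et al. [2026] find that deleting individual value bounds from their policy, which leaves it with aggregate demand feedback, changes clearing rates by less than half a percentage point. In large markets, individual reports can matter much more.

**Theorem 4 (The cost of aggregate feedback).** *For every sufficiently large $m$, there are a public bundle profile with at most $m$ items and at most $m^5$ single-minded bidders, and a distribution over clearable profiles of integer values at most $m$, with the following property. Every policy that observes only aggregate demand and the clearing indicator needs $\Omega(m^{1/3})$ expected rounds to clear at tolerance $1$.*

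DiscountScan clears these same markets in $O(\log^2m)$ rounds. The proof, in Appendix A.5, embeds a pointer-chasing problem whose input is much larger than the aggregate reports.

**Two desired bundles.** A *two-minded* bidder has two public bundles with private values, and values a set at the largest value of a listed bundle that it contains. It reports a utility-maximizing choice among its two bundles and the empty set, breaking ties in a fixed order. The gap is again $|p|$ plus the sum of maximum utilities, minus $W^\star$.

**Theorem 5 (The cost of a second bundle).** *For every sufficiently large $m$, there is a distribution over clearable markets with at most $m$ items, at most $m^2$ bidders, at most two fixed public bundles per bidder, and integer values at most $m$, on which every policy needs $\Omega(m^{1/4})$ expected rounds to clear at tolerance $1$. This holds even when individual reports are observed.*

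In this construction, a bidder responds to a broad discount by choosing a bundle whose value is already known. Its other value is revealed only by a narrowly targeted query. Appendix A.6 gives the proof.

## 6 Related Work

The model and objective come from Brero and Lahaie [2018], Brero et al. [2019], and Paul Tosta et al. [2026]. The last paper proves a logarithmic round bound for a one-item family by bisection. The closest general guarantees are the subgradient rates of Abernethy et al. [2016] and the cutting-plane algorithms of Paes Leme and Wong [2017]. Both apply to arbitrary valuations. Blumrosen and Nisan [2009] show that polynomially many demand queries simulate value queries and solve the allocation relaxation. We know of no earlier round bound for single-minded bidders that is polylogarithmic in both market size and precision.

Computing item prices from bids by linear programming is an established design [Kwasnica et al. 2005], as is certifying an allocation from partial value information [Conen and Sandholm 2001]. Our repeated use of coarse residuals resembles iterative refinement for linear programs [Gleixner et al. 2016], where the residuals can be computed directly. Bei et al. [2015] solve linear programs with hidden constraints using an oracle that names one violated constraint.

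Dobzinski et al. [2014] and Alon et al. [2015] study rounds of interaction when bidders may send arbitrary short messages. In that model a single-minded bidder can simply announce its value. Our proofs of Theorems 3 and 5 use the gradual-disclosure argument familiar from parallel convex optimization [Nemirovski 1994]. Theorem 4 uses the pointer-chasing bounds developed by Nisan and Wigderson [1993], Yehudayoff [2020], and Mao et al. [2024], together with the polynomial set systems of Nisan and Wigderson [1994].

## 7 Scope and Limitations

We assume truthful myopic reports and allow individual prices to move in both directions. We do not address incentives. Price updates take polynomial time, but the certificate uses winner determination, which is NP-hard in general. Exact clearing without the margin in Corollary 2 is not covered.

The results describe growth with market size. For $C/\varepsilon=10^5$, Theorem 1 gives 601 rounds with twelve items and 1,641 with a million items, so it does not compete with learned policies on small benchmarks. The hard distributions have correlated values and many more bidders than items, and the constant $c$ in Theorem 3 is very small. A factor of $(\log\log N)^2$ separates Theorems 1 and 3, and the exponents in Theorems 4 and 5 may not be optimal.

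## 8 Conclusion

Common item prices clear every clearable single-minded market to a given tolerance in a log-squared number of rounds, and demand reports suffice to certify the outcome. Knowledge of the prior improves the worst case by at most doubly logarithmic factors. With aggregate feedback or two bundles per bidder, polynomially many rounds can be necessary. The optimal round count under independent values remains open.

## References

- J. Abernethy, S. Lahaie, and M. Telgarsky. 2016. Rate of price discovery in iterative combinatorial auctions. *ACM EC*. arXiv:1511.06017.
- N. Alon, N. Nisan, R. Raz, and O. Weinstein. 2015. Welfare maximization with limited interaction. *FOCS*.
- X. Bei, N. Chen, and S. Zhang. 2015. Solving linear programming with constraints unknown. *ICALP*. arXiv:1304.1247.
- S. Bikhchandani and J. Mamer. 1997. Competitive equilibrium in an exchange economy with indivisibilities. *Journal of Economic Theory* 74.
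- L. Blumrosen and N. Nisan. 2009. On the computational power of demand queries. *SIAM Journal on Computing* 39.
- G. Brero and S. Lahaie. 2018. A Bayesian clearing mechanism for combinatorial auctions. *AAAI*. arXiv:1712.05291.
- G. Brero, S. Lahaie, and S. Seuken. 2019. Fast iterative combinatorial auctions via Bayesian learning. *AAAI*. arXiv:1809.05340.
- W. Conen and T. Sandholm. 2001. Preference elicitation in combinatorial auctions. *ACM EC*.
- P. Cramton, Y. Shoham, and R. Steinberg (eds.). 2006. *Combinatorial Auctions*. MIT Press.
- S. Dobzinski, N. Nisan, and S. Oren. 2014. Economic efficiency requires interaction. *STOC*.
- P. Erdős. 1945. On a lemma of Littlewood and Offord. *Bulletin of the American Mathematical Society* 51.
- A. Gleixner, D. Steffy, and K. Wolter. 2016. Iterative refinement for linear programming. *INFORMS Journal on Computing* 28.
- A. Kwasnica, J. Ledyard, D. Porter, and C. DeMartini. 2005. A new and improved design for multiobject iterative auctions. *Management Science* 51.
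- X. Mao, G. Yang, and J. Zhang. 2024. Gadgetless lifting beats round elimination: Improved lower bounds for pointer chasing. arXiv:2411.10996.
- A. Nemirovski. 1994. On parallel complexity of nonsmooth convex optimization. *Journal of Complexity* 10.
- N. Nisan and A. Wigderson. 1993. Rounds in communication complexity revisited. *SIAM Journal on Computing* 22.
- N. Nisan and A. Wigderson. 1994. Hardness vs randomness. *Journal of Computer and System Sciences* 49.
- R. Paes Leme and S. C. Wong. 2017. Computing Walrasian equilibria: Fast algorithms and structural properties. *SODA*. arXiv:1511.04032.
- L. F. Paul Tosta, Q. Arnold, and G. Brero. 2026. Fast iterative combinatorial auctions via deep reinforcement learning. arXiv:2610.30667.
- V. Vapnik and A. Chervonenkis. 1971. On the uniform convergence of relative frequencies of events to their probabilities. *Theory of Probability and Its Applications* 16.
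- A. Yehudayoff. 2020. Pointer chasing via triangular discrimination. *Combinatorics, Probability and Computing* 29.

## A Theoretical Details

### A.1 Proof of the Round Guarantee

*Proof of Theorem 1.* Put $\eta=2^{-K}$, so that $\eta mC\le\varepsilon/8$. The initial vector is a cover. Each solution of (2) is also a cover, because $\bar v\ge v$.

**What a scan reveals.** After a scan of a cover $p$, every bidder satisfies

$$
v_i\le\bar v_i\le\tfrac12\bigl((1+\eta)p(S_i)+v_i\bigr).\tag{3}
$$

To prove the second inequality, let $s=p(S_i)-v_i\in[0,p(S_i)]$. If $s\le\eta p(S_i)$, it follows from $\bar v_i\le p(S_i)=\frac12(p(S_i)+v_i+s)$. Otherwise some $k\in[K]$ satisfies

$$2^{-k}p(S_i)<s\le2^{1-k}p(S_i).$$

The bidder rejects the $k$th quote, so $\bar v_i\le p(S_i)-s/2=\frac12(p(S_i)+v_i)$.

**Progress in a phase.** Take a minimizer of $G$. For each bidder, add its utility at that minimizer to the price of one item in its bundle. The result is a cover $p^\star$ with $|p^\star|=W^\star+G^\star$. Every cover $p$ has $G(p)=|p|-W^\star$, and hence $G(p)-G^\star=|p|-|p^\star|$.

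By (3), the vector $q=\frac12((1+\eta)p+p^\star)$ satisfies $q(S_i)\ge\bar v_i$ for all $i$. Truncating its coordinates at $C$ preserves these inequalities, since $\bar v_i\le C$. The solution $p'$ of (2) therefore has $|p'|\le|q|$, which gives

$$
G(p')-G^\star\le\tfrac12\bigl(G(p)-G^\star\bigr)+\tfrac12\eta mC.
$$

Initially $G(p)-G^\star\le mC$. After $K$ phases it is at most $2^{-K}mC+\eta mC\le\varepsilon/4$.

There are $K+1$ scans and one final round. For the running time, measure prices in units of $C$. Each phase multiplies their common denominator by at most $2^K$ times the absolute determinant of a $0/1$ matrix of order at most $m$. All the linear programs thus have polynomial size.

**Certificate.** Let $\bar v$ come from the final scan, let $A$ maximize $\bar v(A)$, and put $\hat G=|p|-\bar v(A)$. Since $\bar v\ge v$, we have $\hat G\le G(p)$. By (3),

$$\underline v_i:=2\bar v_i-(1+\eta)p(S_i)\le v_i.$$

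Summing over the disjoint bundles of $A$ gives

$$G(p;A)=|p|-v(A)\le2\hat G+\eta|p|.$$

The auctioneer can compute the right side. If it is below $\varepsilon$, it certifies $G(p;A)<\varepsilon$. Otherwise $\hat G\ge7\varepsilon/16$, so $G^\star\ge\hat G-\varepsilon/4>\varepsilon/8$. ∎

*Proof of Corollary 2.* Since $G^\star=0$, Theorem 1 returns an allocation $A$ with $W^\star-v(A)<\varepsilon$. Thus $G(q;A)<\varepsilon$. Every nonzero bidder term of (1) at $q$ is at least $\varepsilon$, so $A=\{i:v_i>q(S_i)\}$. The same reasoning applies to any efficient allocation. Hence $A$ is efficient, $q$ is zero on the unsold items, and $G(p;A)\le\varepsilon/4$.

The auctioneer posts any $r\ge0$ that is zero on unsold items and satisfies

$$r(S_i)\le\underline v_i\quad(i\in A),\qquad r(S_i)\ge\bar v_i\quad(i\notin A).$$

By (1), such a vector has gap zero. To see that one exists, obtain $\tilde p$ from $p$ by setting the unsold prices to zero, and take $r=(\tilde p+q)/2$. For $i\in A$ we have $p(S_i)\le v_i+\varepsilon/4$, so

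$$r(S_i)\le v_i-3\varepsilon/8\le\underline v_i.$$

The unsold prices in $p$ total at most $\varepsilon/4$. For $i\notin A$, inequality (3) therefore gives

$$r(S_i)\ge\tfrac12\bigl(p(S_i)-\varepsilon/4+v_i+\varepsilon\bigr)\ge\bar v_i.\qquad∎$$

### A.2 Encoding Linear Inequalities as Bidders

Theorems 3 and 4 use a common encoding. A *variable* $x$ with capacity $c_x>0$ consists of two items $x^+,x^-$ and a *holder*, who wants both items and has value $c_x$.

A *rule* $(X,Y,\theta)$ consists of two sets of variables, not both empty, and a threshold. It represents the inequality

$$\xi(Y)\ge\xi(X)-\theta$$

on assignments $\xi$ of numbers to variables. Its bidder wants $\{x^-:x\in X\}\cup\{y^+:y\in Y\}$ and has value $(c(X)-\theta)^+$.

Given prices, write $p_x^+$ and $p_x^-$ for the prices of the two items of $x$. Call $z_x=c_x-p_x^-$ the *discount* on $x$.

**Lemma 6 (Rule markets).** *Suppose some $\xi$ with $0\le\xi_x\le c_x$ satisfies every rule. Then the market is clearable, and every $p\ge0$ satisfies*

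$$
G(p)=\sum_x\bigl(p_x^+-z_x\bigr)^++\sum_{(X,Y,\theta)}\bigl(z(X)-p^+(Y)-\theta\bigr)^+.\tag{4}
$$

*In particular, for every set $Z$ of variables and every rule,*

$$
z(Z)\ge-G(p),\qquad z(Y)\ge z(X)-\theta-G(p).\tag{5}
$$

*Proof.* A rule's bundle costs $c(X)-z(X)+p^+(Y)\ge0$. So if $A$ is the set of holders, (1) equals the right side of (4). This vanishes at $p_x^+=\xi_x$ and $p_x^-=c_x-\xi_x$. Hence the market is clearable and $A$ is efficient, which proves (4). For (5), note that $-z(Z)\le p^+(Z)-z(Z)\le G(p)$ and

$$z(X)-\theta-z(Y)=\bigl(z(X)-p^+(Y)-\theta\bigr)+\bigl(p^+(Y)-z(Y)\bigr)\le G(p).\qquad∎$$

The formula for the bundle's cost also shows when a threshold can be observed. Lowering it from $\theta'$ to $\theta$ changes the bidder's report at $p$ only if

$$
z(X)-p^+(Y)\in[\theta,\theta'].\tag{6}
$$

### A.3 Padding Sets

Let $J$ be a sufficiently large integer, and set

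$$
\alpha=J^{-6},\qquad\Gamma=2J^3,\qquad R=J^{33},\qquad\kappa=R^J,\qquad M=\kappa^3.
$$

The *pool* is $P=\mathbb Z_M\times[4]$, and its *blocks* are $B_g=\{g\}\times[4]$. The next lemma supplies $J$ families of subsets of the pool. For any discount vector and all families but one, the total discount on a random member is either usually small or widely dispersed.

**Lemma 7 (One scale per query).** *There are lists $\mathcal U_1,\dots,\mathcal U_J$, each of at most $M^2$ subsets of $P$, such that every listed set has at most $\kappa$ elements and at most one element in each block. Moreover, every $z\in\mathbb R^P$ has an index $j^*(z)\in\{0,\dots,J\}$ with the following properties, where $U$ is uniform in $\mathcal U_j$.*

*(a) If $j>j^*(z)$, then $\Pr[z(U)\in I]\le2\alpha$ for every interval $I$ of length at most $\Gamma$.*

*(b) If $1\le j<j^*(z)$, then $\Pr[|z(U)|\ge1/2]\le2\alpha$.*

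*(c) If $j^*(z)>0$, then at most an $\alpha$ fraction of $w\in P$ have $|z_w|\ge1/2$.*

We use two classical results.

- If $|a_1|,\dots,|a_d|\ge1/2$ and $\beta_1,\dots,\beta_d$ are independent fair bits, then $\sum_i\beta_ia_i$ lies in any given half-open interval of length $1/2$ with probability at most $d^{-1/2}$ [Erdős 1945].
- For every distribution on $\mathbb R^d$ and every $0<\zeta<1/2$, some list of $O(d\zeta^{-2}\log(d/\zeta))$ points from its support approximates the probability of every halfspace to within $\zeta$ [Vapnik and Chervonenkis 1971].

*Proof.* Draw $w_1,w_2,\dots$ independently and uniformly from $P$, and put $\Sigma_k=z_{w_1}+\dots+z_{w_k}$. For $0\le j\le J$, let $k_j$ be independent and uniform in $[R^j]$. Define $j^*$ as the least $j$ with $\Pr[|\Sigma_{k_j}|\ge1/2]\ge\alpha$, or as $J$ if there is none. Since $k_0=1$, property (c) holds. For $j<j^*$, we have $\Pr[|\Sigma_{k_j}|\ge1/2]<\alpha$.

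Now let $j>j^*$. By averaging, some fixed $k\le R^{j-1}$ has $\Pr[|\Sigma_k|\ge1/2]\ge\alpha$. Take $h=J^{26}$ independent fair bits $\beta_1,\dots,\beta_h$. Adding $k\sum_i\beta_i$ to $k_j$ changes its law by at most $hk/R^j\le h/R$ in total variation. The sum at this shifted time has the same law as

$$\Sigma_{k_j}+\sum_{i=1}^h\beta_iY_i,$$

where the $Y_i$ are copies of $\Sigma_k$ and all the variables displayed are independent.

By Chebyshev's inequality, at least $h\alpha/2$ of the $Y_i$ satisfy $|Y_i|\ge1/2$, except with probability $4/(h\alpha)$. Condition on everything except the bits attached to these $Y_i$. Covering $I$ by $2\Gamma+1$ half-open intervals and applying Erdős's bound gives

$$
\Pr[\Sigma_{k_j}\in I]\le\frac hR+\frac4{h\alpha}+(2\Gamma+1)\sqrt{\frac2{h\alpha}}=O(J^{-7})\le\alpha.
$$

It remains to pass to lists of sets. Let $U=\{w_1,\dots,w_{k_j}\}$ if these draws lie in distinct blocks, and let $U=\varnothing$ otherwise. The second case has probability at most $\kappa^2/M\le\alpha/2$, and in the first case $z(U)=\Sigma_{k_j}$. Obtain $\mathcal U_j$ by applying the Vapnik–Chervonenkis bound to the indicator vector of $U$, with $d=4M$ and $\zeta=\alpha/4$. The list does not depend on $z$ and has at most $M^2$ entries. Each event in (a) or (b) is a difference of two nested halfspaces or a union of two disjoint ones, so its probability changes by at most a further $\alpha/2$. ∎

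### A.4 Proof of the Log-Squared Lower Bound

*Proof of Theorem 3.* Keep the parameters of Appendix A.3, and note that $J^6$ divides $M$. For $g\in\mathbb Z_M$ put

$$r_g=\Gamma\bigl(J^6+(g\bmod J^6)\bigr),\qquad\lambda=2\Gamma J^6.$$

Then $2J\le r_g<\lambda$, and $r_g\le2r_{g'}$ for all $g,g'$.

**Variables.** There are $J$ levels, each with its own variables. Level $\ell$ has monetary unit $\lambda^{J-\ell}$. Its capacities, thresholds, prices, and discounts are expressed in that unit unless stated otherwise. Each level contains:

- a copy of the pool $P$, in which the variables of $B_g$ have capacity $r_g$;
- a start variable $o$ of capacity $2J$;
- end variables $x_{j,e}$ and sum variables $y_{j,e}$ of capacity $J$, for $j\in[J]$ and $e\in\mathbb Z_M$, where $y_{1,e}$ is the same variable as $x_{1,e}$.

Write $V_{j,0}=\{o\}$, $V_{j,t}=P$ for $0<t<J$, and $V_{j,J}=\{x_{j,e}:e\in\mathbb Z_M\}$.

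**Rules with known thresholds.**

1. Each level has the start rule $(\varnothing,\{o\},-2J)$.
2. Each level has the sum rules $(\{y_{j-1,a},x_{j,e}\},\{y_{j,a+e}\},J)$ for $2\le j\le J$ and $a,e\in\mathbb Z_M$.
3. Each level $\ell<J$ has the rules $(\{y_{J,a}\},\{w\},J-r_a/\lambda)$ for all $a$ and all $w$ in block $B_a$ of level $\ell+1$. Level $1$ also has the rules $(\varnothing,\{w\},-r_0)$ for $w$ in its own block $B_0$.
4. Level $J$ has the rules $(\{y_{J,a},y_{J,a'}\},\varnothing,J)$ for $a\ne a'$.

**Rules with hidden thresholds.** At each level, for all $j,t\in[J]$, $g\in\mathbb Z_M$, $u\in V_{j,t-1}$, $U\in\mathcal U_j$, and $b\in V_{j,t}$, there is a rule

$$
\bigl(B_g\cup U\cup\{u\},\ \{b\},\ \theta\bigr),\qquad
\theta=\begin{cases}4r_g+1&\text{if the rule is live,}\\4r_g+\Gamma&\text{otherwise.}\end{cases}
$$

All bundles are now fixed. Only the choice of live rules is random.

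**The distribution.** At each level, *step $t$ of chain $j$* consists of a uniform set $U_{j,t}\in\mathcal U_j$ and a uniform pointer $u_{j,t}\in V_{j,t}$. All these draws are independent, also across levels. Put $u_{j,0}=o$ and write $u_{j,J}=x_{j,e_j}$. Define $g_1=0$ and

$$g_{\ell+1}=e_1+\dots+e_J\in\mathbb Z_M,$$

using the end labels of level $\ell$. At level $\ell$, step $t$ of chain $j$ makes one rule live, namely the one indexed by $(j,t,g_\ell,u_{j,t-1},U_{j,t},u_{j,t})$.

Let $\mathcal E$ be the event that, at every level $\ell$, the pointers in the pool are distinct and avoid both $B_{g_\ell}$ and all the sets $U_{j,t}$ drawn at that level. A union bound gives

$$\Pr[\mathcal E^c]\le\frac{J^3(J^2+4+J^2\kappa)}{4M}=o(1).$$

The distribution $F$ is the law of the values conditional on $\mathcal E$, rescaled at the end of the proof. Until then, probabilities refer to the unconditioned draws.

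**The market is clearable on $\mathcal E$.** At level $\ell$, set

$$
\xi_w=r_{g_\ell}\ \ (w\in B_{g_\ell}),\qquad
\xi_{u_{j,t}}=2J-t\ \ (0\le t\le J),\qquad
\xi_{y_{j,e_1+\dots+e_j}}=J,
$$

and set all other variables to zero. On $\mathcal E$ this assignment is well defined and respects the capacities. It satisfies rules 1–4, because for each $j$ exactly one $x_{j,e}$ and one $y_{j,e}$ are nonzero. Each live rule holds with equality, since its set $X$ has $\xi(X)=4r_{g_\ell}+2J-(t-1)$.

Consider a hidden rule that is not live. The start variable and the pool pointers contribute at most $2J^3=\Gamma$ to $\xi(X)$. If $g=g_\ell$, the block $B_{g_\ell}$ contributes $4r_g$. If $g\ne g_\ell$, then $U\cup\{u\}$ contains at most two variables of $B_{g_\ell}$, which contribute at most $2r_{g_\ell}\le4r_g$. In either case $\xi(X)\le\theta$. Lemma 6 therefore applies.

**Clearing prices identify $g_{J+1}$.** In this step we use absolute monetary units. Put $\varepsilon=(8J^2)^{-J}$, and suppose that $\mathcal E$ holds and $G(p)<\varepsilon$. Call $d_x=\xi_x-z_x$ the deficit of $x$. By (5), any set of variables on which $\xi$ vanishes has total deficit at most $\varepsilon$. Also by (5), every rule that $\xi$ satisfies with equality has $d(Y)\le d(X)+\varepsilon$.

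Suppose each variable of $B_{g_\ell}$ at level $\ell$ has deficit at most $\Delta$, where $\Delta\ge\varepsilon$. The start variable has deficit at most $\varepsilon$. Each live rule adds at most $4\Delta+2\varepsilon$ to the deficit along its chain. Applying the sum rules and then rule 3 shows that $y_{J,g_{\ell+1}}$ and, if $\ell<J$, each variable of the next level's block $B_{g_{\ell+1}}$ have deficit at most

$$J\bigl(\varepsilon+J(4\Delta+2\varepsilon)\bigr)+J\varepsilon\le8J^2\Delta.$$

At level $1$ we may take $\Delta=\varepsilon$. By induction, the variable $y_{J,g_{J+1}}$ of level $J$ has deficit at most $1$, and hence discount at least $J-1$. By rule 4 and (5), every other $y_{J,a}$ of that level has discount at most $2$.

Define the *guess* of a price vector as the label $a$ that maximizes the discount on $y_{J,a}$ at level $J$, with ties broken in a fixed order. We have shown that, on $\mathcal E$, a vector with $G(p)<\varepsilon$ guesses $g_{J+1}$.

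**A simulated run.** Fix the policy's random choices, and extend it arbitrarily to histories that cannot occur. We run it for $J$ epochs of $J-1$ rounds each, gradually disclosing steps. At the start of epoch $\ell$, all steps of the levels below $\ell$ are disclosed, so $g_\ell$ is determined.

Suppose the policy posts $p$ in round $a$ of epoch $\ell$. Let $z'$ be its discount vector on the pool of level $\ell$, with the entries on $B_{g_\ell}$ replaced by zero. We then do the following.

1. Disclose step $a$ of every chain at level $\ell$.
2. If $j^*(z')\ge1$, disclose all of chain $j^*(z')$ at level $\ell$.
3. Answer as though only the rules of disclosed steps were live, and report that $p$ does not clear.

The disclosed steps of each chain form a prefix, so the answer is determined by disclosed data. Each query, and the choice of steps to disclose next, therefore depends only on previously disclosed data. Conditional on those data, the remaining steps keep their original independent laws.

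During an epoch, at most $J-1$ chains of the current level are disclosed in full. Some end label of that level thus remains undisclosed. Consequently, whenever a query is chosen in epoch $\ell$, each $g_{\ell'}$ with $\ell'>\ell$ is conditionally uniform and independent of any steps at level $\ell'$.

**Undisclosed steps rarely affect an answer.** Fix a query $p$ and the data disclosed before it. Consider a step that is still undisclosed when $p$ is answered, and let $(j,t,g,u,U,b)$ index its live rule. Since $z(B_g)=4r_g-p^-(B_g)$, condition (6) shows that the simulated report for this rule can be wrong only if

$$
z\bigl((U\cup\{u\})\setminus B_g\bigr)-p^-(B_g)-p_b^+\in[1,\Gamma].\tag{7}
$$

We claim that (7) has conditional probability at most $6\alpha$.

*Case 1: the step is at the current level.* Then $t>a$ and $j\ne j^*(z')$. Step $t-1$ was undisclosed when $p$ was chosen, so $u$ is uniform in $P$, and $u,U,b$ are independent. The event $u\in U$ has probability at most $\alpha$. Outside that event, (7) reads

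$$z'(U)+z'_u-\bigl(p^-(B_g)+p_b^+\bigr)\in[1,\Gamma].$$

If $j>j^*(z')$, condition on $u$ and $b$. Lemma 7(a) bounds the probability of the displayed event by $2\alpha$. If $j<j^*(z')$, then nonnegativity of prices forces $z'(U)\ge1/2$ or $z'_u\ge1/2$. By Lemma 7(b,c), this has probability at most $3\alpha$. The total is at most $4\alpha$.

*Case 2: the step is at a later level.* Now $g,u,U,b$ are independent and $g$ is uniform. The sets $B_g$, $U$, and $\{u\}$ are pairwise disjoint except with probability at most $(2\kappa+1)/M\le\alpha$. When they are disjoint, (7) reads

$$z(U)+z_u-p^-(B_g)-p_b^+\in[1,\Gamma].$$

Apply Lemma 7 to the discounts on this level's pool. If $j^*=0$, condition on $g,u,b$. Part (a) bounds the probability of the displayed event by $2\alpha$.

If $j^*>0$, part (c) shows that all but a $4\alpha$ fraction of the blocks have all four discounts below $1/2$ in absolute value. For these blocks, $|p^-(B_g)-4r_g|<2$. Given $u,U,b$, the displayed event then confines $4r_g$ to an interval of length $\Gamma+3<4\Gamma$. This allows at most one residue of $g$ modulo $J^6$, which has probability $\alpha$. The total is at most $6\alpha$, proving the claim.

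**Conclusion.** There are fewer than $J^2$ rounds and exactly $J^3$ steps. So, except with probability $6\alpha J^5=6/J$, every simulated demand report is correct. Each query guesses $g_{J+1}$ with probability $1/M$. Hence, with probability $1-o(1)$, the event $\mathcal E$ holds, all simulated reports are correct, and no query guesses $g_{J+1}$.

In that case the simulated clearing feedback is also correct. The real and simulated runs coincide, and none of the first $J(J-1)$ vectors has gap below $\varepsilon$. This remains true with probability $1-o(1)$ after conditioning on $\mathcal E$ and averaging over the policy's random choices.

All values are integers in absolute units. Multiplying them by the integer $1/\varepsilon$ turns the tolerance into $1$. The numbers of items and bidders, and all values, are then at most $J^{c'J}$ for an absolute constant $c'$. The largest $J$ with $J^{c'J}\le N$ is $\Theta(\log N/\log\log N)$, which proves the theorem. ∎

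### A.5 Proof of the Aggregate-Demand Separation

We use the following result [Mao et al. 2024, Theorem 1.2]. Alice and Bob hold independent uniform functions $\sigma_A,\sigma_B:[Q]\to[Q]$. Let $f_0=1$ and $f_t=\sigma_t(f_{t-1})$, where $\sigma_t=\sigma_A$ for odd $t$ and $\sigma_t=\sigma_B$ for even $t$. Consider a deterministic protocol with $T-1$ alternating messages, the first sent by Alice. If it computes the parity of $f_T$ with probability at least $2/3$, then it communicates $\Omega(Q/T)$ bits.

*Proof of Theorem 4.* Let $T$ be large, and choose a prime $\rho\in[30T,60T]$. Put $Q=\rho^6$, and identify $[Q]$ with the polynomials of degree at most five over $\mathbb F_\rho$.

For $0\le t\le T$, let $L_t$ be a layer of $\rho^2$ variables of capacity one, indexed by $\mathbb F_\rho^2$. Let $H_{t,f}\subset L_t$ be the graph of the polynomial $f$. Each graph has $\rho$ elements, and distinct graphs in a layer share at most five.

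There are two public rules, $(\varnothing,H_{0,f_0},-\rho)$ and $(L_T,\varnothing,\rho)$. For all $t\in[T]$ and $f,f'\in[Q]$, there is also a rule

$$
(H_{t-1,f},H_{t,f'},\theta),\qquad
\theta=\begin{cases}5&\text{if }f'=\sigma_t(f),\\\rho&\text{otherwise.}\end{cases}
$$

The indicator of $\bigcup_tH_{t,f_t}$ satisfies every rule, so Lemma 6 applies. The market has $\Theta(T^3)$ items, $O(T^{13})$ bidders, and integer values at most $\rho^2$.

Suppose $G(p)<2$. Applying (5) along the path $f_0,\dots,f_T$ gives

$$z(H_{T,f_T})\ge\rho-7T-2.$$

Also by (5), $z(L_T)\le\rho+2$, and every set of variables has total discount at least $-2$. For $f\ne f_T$, it follows that $z(H_{T,f}\setminus H_{T,f_T})\le7T+6$. Each discount is at most one, so

$$z(H_{T,f})\le7T+11<\rho-7T-2.$$

Thus $p$ identifies $f_T$.

Now suppose a policy using aggregate demand clears within $r=\lfloor(T-3)/2\rfloor$ rounds with probability at least $2/3$. Fix its random choices so that this still holds. Alice and Bob both run the policy for $r$ rounds, always telling it that its prices did not clear. In each round, Alice and then Bob send the aggregate demand of the bidders whose values depend on their respective functions. Both can compute the demand of all other bidders.

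Assign the terms of (4) that depend on $\sigma_B$ to Bob, and the rest to Alice. After the run, each sends $r$ bits indicating the queries at which their own share is below one. If the real auction clears within $r$ rounds, the simulation reaches its first clearing query, where both shares are below one. Any query at which both shares are below one has gap below two, and so identifies $f_T$.

This protocol has $2r+2\le T-1$ messages and uses $O(T^4\log T)$ bits. For large $T$, that contradicts the lower bound $\Omega(Q/T)=\Omega(T^5)$. Every such policy therefore needs at least $r/3$ expected rounds. Choosing the largest $T$ for which the market has at most $m$ items proves the theorem. ∎

### A.6 Proof of the Two-Minded Separation

*Proof of Theorem 5.* Take disjoint layers $I_1,\dots,I_T$ of $16T^3$ items each. Fix a public item $u_1\in I_1$, and draw $u_t\in I_t$ independently and uniformly for $t\ge2$. There are three kinds of bidders.

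- Each layer $I_t$ has a single-minded holder with value $4T$.
- One single-minded bidder wants $\{u_1\}$ and has value $4T$.
- For each $t<T$, $u\in I_t$, and $w\in I_{t+1}$, a two-minded bidder values $I_t$ at $4T$. Its second bundle is $(I_t\setminus\{u\})\cup\{w\}$. This has value $4T-1$ if $(u,w)=(u_t,u_{t+1})$, in which case the bidder is *live*, and value zero otherwise.

Price each $u_t$ at $4T$ and all other items at zero. Every maximum utility is then zero, and the total price equals the holders' total value. So the market is clearable, and $G(p)$ equals $\sum_t(p(I_t)-4T)^+$ plus the maximum utilities of all bidders other than the holders.

Say that $p$ *exposes* $u\in I_t$ if $p_u\ge1$ and $p(I_t\setminus\{u\})<4T$. A price vector exposes at most $4T$ items in each layer.

The live bidder of layer $t$ and the term $(p(I_t)-4T)^+$ together contribute at least $p_{u_t}-p_{u_{t+1}}-1$ to the gap. The bidder for $\{u_1\}$ contributes at least $4T-p_{u_1}$. Summing gives

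$$G(p)\ge3T+1-p_{u_T}+\bigl(p(I_T)-4T\bigr)^+.$$

Thus $G(p)<1$ implies $p_{u_T}>3T$ and $p(I_T\setminus\{u_T\})<T$. A clearing vector must therefore expose $u_T$.

If $p$ does not expose $u_t$, then the second bundle of the live bidder of layer $t$ either has negative utility or is strictly worse than its first. Its report is then the same as if it were not live.

Fix the policy's random choices and simulate $T-1$ rounds. In round $a$, answer as though only the live bidders of layers $1,\dots,a$ were live, and report failure to clear. Query $a$ depends only on $u_1,\dots,u_a$. It therefore exposes each $u_t$ with $t>a$ with probability at most $4T/(16T^3)$. By a union bound over fewer than $T^2$ pairs $(a,t)$, no such exposure occurs with probability at least $3/4$.

In that event the simulation agrees with the real auction and never exposes $u_T$. Every policy thus needs at least $3(T-1)/4$ expected rounds. The market has $16T^4$ items, at most $(16T^4)^2$ bidders, and values at most $4T$. Taking $T=\lfloor(m/16)^{1/4}\rfloor$ proves the theorem. ∎
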